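# On clocks, capacities and root-n density estimation without local times

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G07, 62C20, 60J55, 28A80

**Keywords:** Functional data; Density estimation; Local time; Capacity; Minimax rates

**Abstract.** We ask whether a local time is needed to estimate the marginal density of a first-order stationary process at the rate $\sqrt n$ from $n$ independent trajectories. We determine the minimax risk, up to constants, for every compact set of observation times and every sample size. If the two-time densities only satisfy a bound of Castellana–Leadbetter type, the parametric rate is attainable exactly when some weighting of time produces square integrable local times. This equivalence can fail as soon as those densities have any Hölder regularity. The risk is then governed by a series of capacities, and there are countable sets of times, carrying no local time at all, on which the density has an unbiased estimator with finite variance. The optimal estimator weights time differently at each resolution. On these sets it improves on the occupation-time nearest neighbor estimator by a power of $n$.

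## 1. Introduction

In functional data analysis each individual contributes a whole curve, and roughness of the curves is usually treated as a nuisance. For density estimation it is an advantage. A rough trajectory crosses a level many times, and Castellana and Leadbetter [8] showed that the marginal density of a stationary process can then be estimated at a parametric rate.

Llop, Forzani and Fraiman [16] brought this phenomenon to samples of $n$ independent curves observed on a fixed interval. They adapted the nearest neighbor estimator of Labrador [15], in which the number of neighbors is replaced by the time that the curves spend near a point. They assumed that the process has a local time, and proved $\sqrt n$-consistency when all the marginal laws coincide.

Equality of the marginals is preserved when time is reparametrized or when some instants are discarded. Nothing in this assumption favors the Lebesgue measure, and the time spent near a point could be measured by any probability on the observed instants. We call such a probability a *clock*. The question we address is whether the parametric rate requires a clock for which the local time exists.

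For one long trajectory, the relation between rates and local times has a considerable literature. Bosq [6] obtained parametric rates in mean square and almost surely. Blanke and Bosq [3] gave necessary conditions for the kernel estimator to reach them, Bosq and Davydov [7] studied the local time itself as an estimator, and Blanke and Bosq [4] found a family of minimax rates under continuous observation. Sampling schemes were examined in [6] and by Blanke and Pumo [5]. More recently, Amorino and Gloter [1] found the minimax rate for a scalar diffusion observed on a regular grid. These results concern intervals or particular sampling schemes, and the estimators use a single clock. To our knowledge, the minimax risk on a general set of times has not been determined for processes restricted only through their one- and two-time densities.

In this paper we determine that risk for every compact set of times and every degree of regularity of the two-time densities, with no Markov or Gaussian assumption (see Section 2). It is expressed through the capacities that Falconer [9] used to describe the dimension profiles of Falconer and Howroyd [10]. We deduce that the answer to our question is affirmative for bounded two-time densities and negative for Hölder ones (see Section 3). Section 4 chooses the clocks from the data, and Section 5 gives examples. The proofs are collected in the Appendix.

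Some ingredients have precedents. A telescoping sum whose levels are sampled differently is the principle of multilevel Monte Carlo [12]. Peng and Schick [18] used equality of marginals to reduce the variance in bivariate samples. The comparison of Euclidean and tree energies in our lower bound follows Pemantle and Peres [17], and the energy criterion for local times goes back to Berman [2]; see also [11].

## 2. Estimating the density function on an arbitrary set of times

In this section we define the estimator and state its optimality.

### 2.1. Preliminaries

Let $T\subset[0,1]$ be a nonempty compact set. Let $e_1,\dots,e_n$ be independent copies of a process $\{e(t):t\in T\}$ whose variables all have the same density $f$. We estimate $f$ at one point, which after a translation is $0$.

A clock is a Borel probability measure $w$ on $T$. Its occupation measure is $\lambda_w(A,e)=w\{t:e(t)\in A\}$, and a *local time* is a Lebesgue density of this measure. With the clock $w$ and $0<k_n<n$, the estimator of [16] reads

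$$\tilde f_n=\frac{k_n}{2n\hat h_n},\qquad \hat h_n=\inf\Big\{h\ge 0:\sum_{i=1}^n\lambda_w([-h,h],e_i)\ge k_n\Big\}.\tag{1}$$

Fix $\beta>0$ and a bounded kernel $K$ supported on $[-1,1]$, with $\int K=1$ and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. Put
$$K_j(u)=2^jK(2^ju),\qquad \psi_0=K_0,\qquad \psi_j=K_j-K_{j-1}\quad(j\ge1).$$
Given clocks $w_0,\dots,w_J$, we define

$$\hat f_{n,J}=\frac1n\sum_{i=1}^n\sum_{j=0}^JZ_j(e_i),\qquad Z_j(e)=\int_T\psi_j(e(t))\,w_j(dt).\tag{2}$$

If the clocks coincide, this is a kernel estimator based on one occupation measure. Whatever the clocks, its mean is $\int K_Jf$. Each clock can therefore be chosen to reduce the variance at its own resolution.

### 2.2. General assumptions

For $\theta\ge0$, let $\|g\|_\theta$ be the least $A$ such that $|g|\le A$ on $[-1,1]$ and, on every interval $I\subset[-1,1]$, $g$ is uniformly within $A|I|^\theta$ of a polynomial of degree at most $\lfloor\theta\rfloor$. This is the supremum norm if $\theta=0$ and a Hölder–Zygmund norm otherwise. By Taylor's formula, if $m=\lfloor\theta\rfloor+1$ and $0<\tau\le1$, then

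$$|g|\le A\ \text{ and }\ |g^{(m)}|\le A\tau^{-m}\quad\Longrightarrow\quad\|g\|_\theta\le A\tau^{-\theta}.\tag{3}$$

Fix $0<H\le1$, $\gamma\ge0$, $\beta\ge1+\gamma$ and $M>0$, and write
$$d(s,t)=|s-t|^H,\qquad p=1+\gamma .$$
We denote by $\mathcal P_\gamma$ the class of laws that satisfy the following assumptions.

**H1** The trajectories are continuous on $T$, and all the variables $e(t)$ have the same density $f$.

**H2** $\|f\|_\beta\le M$.

**H3** For $s\ne t$, the pair $(e(s),e(t))$ has a density $f_{st}$ on $[-1,1]^2$, and
$$\|f_{st}(u,\cdot)\|_\gamma\le M\,d(s,t)^{-p},\qquad |u|\le1 .$$

**Remark 1** (*On assumption H3*). For $\gamma=0$, H3 says that $f_{st}\le M|s-t|^{-H}$. When $H<1$ this is the power form of the Castellana–Leadbetter condition; compare [16, (4)]. For $\gamma>0$ it asks that $f_{st}$ be regular at the scale $d(s,t)$.

By (3), a Gaussian process with standard marginals and correlation $\rho$ satisfies H3 for every $\gamma$, with a suitable $M$, if $1-\rho(s,t)^2\ge c\,d(s,t)^2$. An example is the process $G_H$ with correlation $\exp(-|s-t|^{2H})$, which for $H=1/2$ is the Ornstein–Uhlenbeck process.

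### 2.3. Minimax rates of convergence

For $j\ge0$ define

$$\kappa_j(r)=\min\{2^j,\,2^{-j\gamma}r^{-p}\},\qquad \mathcal E_j=\min_{w}\iint\kappa_j(d(s,t))\,w(ds)\,w(dt).\tag{4}$$

The minimum is over all clocks and is attained by weak compactness. Set

$$V_J=\begin{cases}\mathcal E_J&\text{if }\gamma=0,\\ \mathcal E_0+\dots+\mathcal E_J&\text{if }\gamma>0,\end{cases}\qquad\quad r_n(T)=\inf_{J\ge0}\Big\{2^{-2\beta J}+\frac{V_J}{n}\Big\}.$$

Note that $V_0=1$ and $V_J\le V_{J+1}\le3V_J$. The minimax risk is
$$R_n(T)=\inf_{\hat f}\,\sup_{\mathcal P_\gamma}\mathbb E\big(\hat f-f(0)\big)^2,$$
where $\hat f$ ranges over all measurable functions of the $n$ trajectories.

**Theorem 1** (*Minimax risk*). *There is $M_0=M_0(H,\gamma,\beta)$ such that, if $M\ge M_0$, then for every nonempty compact $T\subset[0,1]$ and every $n\ge1$,*
$$c\,r_n(T)\le R_n(T)\le C\,r_n(T).$$
*The constants $c,C>0$ depend only on $H,\gamma,\beta,M$. The upper bound is attained by (2) with deterministic clocks, which can be taken equal if $\gamma=0$.*

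From now on $M\ge M_0$, with $M_0$ large enough that $G_H$ belongs to $\mathcal P_\gamma$. Since the constants do not depend on $T$, the theorem also covers arbitrary finite designs that change with $n$.

**Remark 2.** Falconer [9] defines the capacity $C_r^s(T)$ as the reciprocal of the least energy of a probability on $T$ for the kernel $\min\{1,(r/|x|)^s\}$. The box dimension profile is
$$\dim_B^sT=\lim_{r\to0}\frac{\log C^s_r(T)}{\log(1/r)},$$
and for $s\ge1$ it is the box-counting dimension. In this notation $\mathcal E_j=2^j/C^{Hp}_{2^{-j/H}}(T)$. Hence, whenever $\theta=\dim_B^{H(1+\gamma)}T$ exists,

$$R_n(T)=n^{-\frac{2\beta}{2\beta+(1-\theta/H)_+}+o(1)}.$$

The regularity of the two-time densities thus selects the dimension profile of $T$ that sets the rate.

## 3. The parametric rate and the existence of local times

Here $T$ is fixed. We first treat bounded two-time densities, for which local times are necessary whatever the estimator.

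**Theorem 2.** *Let $\gamma=0$. The following statements are equivalent.*

(i) *$R_n(T)=O(1/n)$.*

(ii) *Some clock $w$ satisfies $\iint|s-t|^{-H}w(ds)w(dt)<\infty$.*

(iii) *For some clock, every process in $\mathcal P_0$ has a local time $l$ on $[-1,1]$ with $\mathbb E\int_{-1}^1l^2<\infty$.*

For Hölder two-time densities the criterion changes.

**Theorem 3.** *Let $\gamma>0$. Then $R_n(T)=O(1/n)$ if and only if $\sum_j\mathcal E_j<\infty$. In that case there are clocks $w_0,w_1,\dots$ such that, for every law in $\mathcal P_\gamma$, the series $Z=\sum_{j\ge0}Z_j(e)$ converges in $L^2$ and $\mathbb EZ=f(0)$. If moreover $\sqrt n\,2^{-\beta J_n}\to0$, then*
$$\sqrt n\big(\hat f_{n,J_n}-f(0)\big)\to\mathcal N(0,\operatorname{var}Z)\quad\text{in distribution.}$$

**Remark 3.** For $\gamma>0$ we have $\sum_j\kappa_j(r)\asymp1/r$ on $(0,1]$. Condition (ii) and the condition of Theorem 3 can therefore be written, respectively, as
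$$\inf_w\sum_j\iint\kappa_j(d)\,dw\,dw<\infty\qquad\text{and}\qquad\sum_j\inf_w\iint\kappa_j(d)\,dw\,dw<\infty .$$
A local time needs one clock that works at all resolutions, whereas estimation needs only one clock for each resolution. Example 2 shows that the second requirement is strictly weaker for all $H<1$ and $\gamma>0$.

## 4. A data-driven choice of the clocks

The clocks of Theorem 1 depend on $H$ and $\gamma$. They can instead be learned from the sample.

Let $n\ge2$, let $\bar J$ be the least integer with $2^{-2\beta\bar J}\le1/n$, and let $F_n$ be a maximal $n^{-\log n}$-separated subset of $T$. Write $\hat{\mathbb E}$ for the average over the first $\lfloor n/2\rfloor$ curves. Choose, measurably, $J\le\bar J$ and clocks $w_0,\dots,w_J$ on $F_n$ that minimize

$$2^{-2\beta J}+\frac1n\,\hat{\mathbb E}\Big(\sum_{j\le J}Z_j\Big)^2.\tag{5}$$

For each $J$ this is a convex quadratic program. Let $\hat f_n^*$ be the estimator (2), with these choices, computed from the remaining curves.

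**Theorem 4** (*Adaptation*). *Let $\beta>3/2$. For all $H\in(0,1]$, $\gamma\in[0,\beta-1]$ and $M$, there is $C$ such that, for all $T$ and $n\ge2$,*
$$\sup_{\mathcal P_\gamma}\mathbb E\big(\hat f^*_n-f(0)\big)^2\le C\,r_n(T).$$

## 5. Some examples

**Example 1** (*Intervals and grids*). Let $H<1$. For $T=[0,1]$ the Lebesgue clock gives $R_n\asymp1/n$, the rate found in [16].

For $T=\{1/L,2/L,\dots,1\}$, the diagonal terms in (4) and the uniform clock give
$$2^j/L\le\mathcal E_j\le2^j/L+2\int_0^1\kappa_j(u^H)\,du .$$
Thus $V_J\asymp1+2^J/L$, and for every $\gamma$,
$$R_n\asymp n^{-1}+(nL)^{-2\beta/(2\beta+1)}.$$
These are the two regimes found for diffusions in [1]. On intervals and regular grids, then, $\gamma$ has no effect on the rate.

**Example 2** (*A countable set*). For $a>0$ let
$$T_a=\{0\}\cup\{k^{-a}:k\ge1\}.$$
Every clock on $T_a$ is purely atomic, so no process has a local time. Moreover, almost surely no observed trajectory takes the value $0$.

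**Theorem 5.** *Let $H<1$, and put*
$$\alpha=\min\{Hp,1\},\qquad\theta=\frac{\alpha}{1+a\alpha},\qquad a_*=\frac1H-\frac1\alpha .$$
*If $Hp\ne1$, then as $n\to\infty$,*
$$R_n(T_a)\asymp\begin{cases}1/n&\text{if }a<a_*,\\ (\log n)/n&\text{if }a=a_*,\\ n^{-2\beta/(2\beta+1-\theta/H)}&\text{if }a>a_*.\end{cases}$$
*The first line also holds if $Hp=1$.*

Observe that $a_*>0$ exactly when $\gamma>0$. The next result shows that no choice of clock gives the estimator (1) the parametric rate on $T_a$, even for one fixed Gaussian process.

**Theorem 6.** *Let $e=G_H$ be observed on $T_a$, and put $\omega=aH/(1+aH)$. Let $\tilde f_n$ be given by (1), with arbitrary deterministic sequences of clocks and of numbers $k_n$. If $b_n\to\infty$ and $b_n(\tilde f_n-f(0))\to0$ in probability, then $b_n=o(n^{2/(4+\omega)})$.*

For instance, take $H=1/2$, $\beta=2$ and the times $1/\sqrt k$. The minimax risk is of order $n^{-20/21}$ for $\gamma=0$, of order $(\log n)/n$ for $\gamma=1/3$, and of order $1/n$ for $1/3<\gamma\le1$. For Ornstein–Uhlenbeck curves, the estimator (2) is $\sqrt n$-consistent, while the error of (1) is never $o_P(n^{-10/21})$.

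## 6. Conclusions

We have found the order of the minimax risk for the marginal density of first-order stationary curves on any compact set of times. Under a bound of Castellana–Leadbetter type alone, one clock is optimal, and the parametric rate is equivalent to the existence of square integrable local times. With Hölder two-time densities, one clock for each resolution is optimal, and the parametric rate can hold where no local time exists.

The restriction $\beta\ge1+\gamma$ comes from the lower bound, and we do not know how far it can be relaxed. Sharp constants and adaptation to $\beta$ are not addressed here.

## Appendix

Constants $c,C$ may change from line to line. In the proofs of Theorems 1 and 4 they do not depend on $T$, $J$ or $n$. We write $B(s,r)=\{t\in T:d(s,t)\le r\}$, and $w_j^*$ denotes a minimizer in (4). We begin with the variance bound.

**Lemma 7.** *Let $\gamma>0$. There are clocks $w_0,w_1,\dots$, depending only on $T,H,\gamma$, such that for every law in $\mathcal P_\gamma$ and every finite set $\mathcal J$ of indices,*
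$$\mathbb E\Big(\sum_{j\in\mathcal J}Z_j\Big)^2\le C\sum_{j\in\mathcal J}\mathcal E_j .$$

**Proof of Lemma 7.** We use the theorem of Vol'berg and Konyagin [20]; see also [14]. It states that every nonempty compact $T\subset\mathbb R$ carries a probability $\nu$ with full support that is doubling, with an absolute constant, for Euclidean balls centered in $T$. Hence $0<\nu(B(s,2r))\le C\nu(B(s,r))$ for all $s\in T$ and $r>0$.

Let $w_j$ be the law of the point obtained by drawing $z$ from $w_j^*$ and then drawing from $\nu(\,\cdot\mid B(z,2^{-j}))$. Moving two points by at most $2^{-j}$ each multiplies $\kappa_j(d)$ by at most $3^p$. Therefore

$$\iint\kappa_j(d)\,dw_j\,dw_j\le3^p\mathcal E_j.\tag{A.1}$$

For finite measures write $\langle w,w'\rangle_l=(w\otimes w')\{d\le2^{-l}\}$. Cutting the line into intervals of length $2^{-l/H}$ and applying the Cauchy–Schwarz inequality gives

$$\langle w,w'\rangle_l\le3\,\langle w,w\rangle_l^{1/2}\langle w',w'\rangle_l^{1/2}.\tag{A.2}$$

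Let $A_l$ be the set of $s\in T$ for which some $t\in T$ satisfies $2^{-l-1}<d(s,t)\le2^{-l}$. Define nonnegative numbers by
$$a_{il}^2=2^i\langle w_i|_{A_l},w_i|_{A_l}\rangle_l\quad(l>i),\qquad b_{jl}^2=2^{lp-j\gamma}\langle w_j,w_j\rangle_l\quad(0\le l\le j).$$
We claim that

$$\sum_{l>i}a_{il}^2\le C\mathcal E_i,\qquad\sum_{l\le j}b_{jl}^2\le C\mathcal E_j.\tag{A.3}$$

The second inequality follows from (A.1), because $\sum_{l\le j}2^{lp-j\gamma}\mathbb I\{r\le2^{-l}\}\le2\kappa_j(r)$.

For the first, let $s\in A_l$, with $t$ as in the definition of $A_l$. The ball $B(t,2^{-l-2})$ lies in the annulus $\{2^{-l-2}<d(s,\cdot)\le2^{1-l}\}$. By doubling, its measure is at least $c\,\nu(B(s,2^{-l}))$. For $l>i$ these annuli lie in $B(s,2^{-i})$ and overlap at most three times. Thus, for every $s\in T$,
$$\sum_{l>i}\mathbb I_{A_l}(s)\,\nu(B(s,2^{-l}))\le C\nu(B(s,2^{-i})).$$
The definition of $w_i$ and doubling also give, for $l>i$,
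$$w_i(B(s,2^{-l}))\le C\,\frac{\nu(B(s,2^{-l}))}{\nu(B(s,2^{-i}))}\;w_i^*(B(s,2^{1-i})).$$
Combining the last two displays,
$$\sum_{l>i}a_{il}^2\le C2^i\int w_i^*(B(s,2^{1-i}))\,w_i(ds)\le C2^i(w_i^*\otimes w_i^*)\{d\le3\cdot2^{-i}\}\le C\mathcal E_i .$$
This proves (A.3).

Next, for $i\le j$,

$$\big|\mathbb E\,\psi_i(e(s))\psi_j(e(t))\big|\le C\min\{2^i,\,2^{-j\gamma}d(s,t)^{-p}\}.\tag{A.4}$$

The first bound follows from $|\psi_i|\le C2^i$ and $\int|\psi_j|f\le C$. For $j=0$ it implies the second. For $j\ge1$ the second follows from H3, since $\psi_j$ is supported on $[-2^{1-j},2^{1-j}]$ and is orthogonal to the polynomials of degree at most $\lfloor\gamma\rfloor$.

We integrate (A.4) against $w_i\otimes w_j$, separately over $\{d\le2^{-j}\}$ and over the shells $\{2^{-l-1}<d\le2^{-l}\}$, $0\le l<j$. By (A.2), the contributions are bounded as follows.

- The set $\{d\le2^{-j}\}$ contributes at most $C2^i\langle w_i,w_j\rangle_j\le C2^{-(j-i)/2}b_{ii}b_{jj}$.
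- A shell with $l\le i$ contributes at most $C2^{lp-j\gamma}\langle w_i,w_j\rangle_l\le C2^{-(j-i)\gamma/2}b_{il}b_{jl}$.
- On a shell with $i<l<j$ we have $s\in A_l$. It contributes at most
$$C\min\{2^i,2^{lp-j\gamma}\}\langle w_i|_{A_l},w_j\rangle_l\le C2^{-|i+j\gamma-lp|/2}a_{il}b_{jl}.$$

By (A.3), the terms of the first two kinds add up to at most $C2^{-(j-i)\min(1,\gamma)/2}(\mathcal E_i+\mathcal E_j)$. Their sum over $i\le j$ in $\mathcal J$ has the required bound.

For the third kind, fix $l$. Since $\gamma>0$, the matrix $(2^{-|i+j\gamma-lp|/2})_{i,j}$ has row and column sums bounded uniformly in $l$. Using $2ab\le a^2+b^2$, the sum over $i,j\in\mathcal J$ is at most
$$C\sum_{i\in\mathcal J,\ i<l}a_{il}^2+C\sum_{j\in\mathcal J,\ j>l}b_{jl}^2 .$$
Summing over $l$ and applying (A.3) completes the proof. □

The lower bound needs a perturbation that changes all the marginals in exactly the same way. We obtain it on the dyadic tree, where equilibrium potentials are exactly constant.

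Dyadic subintervals of $[0,1]$ are taken half-open, except that the last one of each generation contains $1$. For $x\ne y$, let $Q(x,y)$ be the smallest one containing both points. Put $\delta(x,y)=|Q(x,y)|^H$ and $\delta(x,x)=0$. Then $\delta$ is an ultrametric and $d\le\delta\le1$.

**Lemma 8.** *Let $F\subset T$ be finite and nonempty, and let $g$ be positive and nonincreasing on $[0,1]$. There are a clock $w$ on $F$ and a number $I$ such that*
$$\sum_{x\in F}g(\delta(x,y))\,w(x)=I\quad\text{for every }y\in F.$$
*If $g\ge A\kappa_j$ on $[0,1]$, then $I\ge cA\,\mathcal E_j$.*

**Proof of Lemma 8.** Let $w$ minimize $\sum_{x,y}g(\delta(x,y))w(x)w(y)$, and let $I$ be the minimum. By the first-order conditions, the sum in the statement is at least $I$ on $F$ and equals $I$ on the support of $w$.

Given $y\in F$, let $y'$ be a $\delta$-nearest point of the support. For $x$ in the support,
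$$\delta(x,y')\le\max\{\delta(x,y),\delta(y,y')\}=\delta(x,y).$$
So the sum at $y$ is at most the sum at $y'$, which is $I$.

For $0<r\le1$ choose $k\ge0$ with $r\le2^{-kH}<2r$. Two points with $d\le r$ lie in equal or adjacent intervals of generation $k$. Hence
$$(w\otimes w)\{d\le r\}\le3\sum_{|Q|=2^{-k}}w(Q)^2\le3(w\otimes w)\{\delta\le2r\}.$$
The inequality between the outer terms is trivial for $r>1$. Integrating it against $-d\kappa_j(r)$ gives
$$\mathcal E_j\le3\iint\kappa_j(\delta/2)\,dw\,dw\le3\cdot2^pI/A .\qquad\square$$

**Lemma 9.** *Let $J\ge0$, $N=2^J$, and let $F\subset T$ be finite and nonempty. There are random probability densities $q_x$, $x\in F$, on $[-\pi,\pi]$, a random variable $S$ and a deterministic function $\phi_N$ with the following properties. The constants depend only on $H,\gamma,\beta$.*

(a) *Each $q_x$ is smooth, $q_x\ge c/N$, and $|q_x^{(k)}|$ is bounded by a number depending only on $N$ and $k$.*

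(b) *$\mathbb ES=0$, $|S|\le CN$ and $\mathbb ES^2\le C/V_J$.*

(c) *For all $x\in F$, $\mathbb Eq_x=1/(2\pi)$ and $\mathbb E[Sq_x]=\phi_N$. Moreover $\phi_N(0)\ge c$ and $\|\phi_N\|_\beta\le CN^\beta$.*

(d) *For $x\ne y$, $|u|\le1$ and $0\le\epsilon\le N^{-\beta}$,*
$$\big\|\mathbb E[(1+\epsilon S)\,q_x(u)\,q_y(\cdot)]\big\|_\gamma\le C\,d(x,y)^{-p}.$$

**Proof of Lemma 9.** Attach independent standard normal variables $\xi_Q$ to the dyadic intervals, and put
$$\Gamma_x=\Big(\frac{4^H-1}{2}\Big)^{1/2}\sum_{Q\ni x}|Q|^H\xi_Q .$$
For $x\ne y$, the terms of $\Gamma_x$ with $Q\subsetneq Q(x,y)$ have total variance $\delta(x,y)^2/2$. In particular $\operatorname{var}(\Gamma_x-\Gamma_y)=\delta(x,y)^2$.

Let $Y_x=U+\sigma\Gamma_x$, reduced modulo $2\pi$ to $[-\pi,\pi)$. Here $U$ is uniform on $[-\pi,\pi)$, $\sigma$ is specified below, and $U,\sigma,\Gamma$ are independent. Each $Y_x$ is uniform. We use the Poisson kernel
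$$P_N(u)=\frac1{2\pi}\sum_{l\in\mathbb Z}e^{-|l|/N}e^{\mathrm ilu},$$
which satisfies $P_N\ge c/N$ everywhere and $P_N(u)\ge cN$ for $|u|\le2/N$.

*The case $\gamma=0$.* Take $\sigma=1$ and an independent symmetric sign $\zeta$. Fix a smooth function $\phi$ supported on $[-1,1]$, with $\int\phi=0$ and $\phi(0)>0$. We take it so small that $N|\phi(Nu)|\le P_N(u-v)/2$ for all $N$, all $u$ and $|v|\le1/N$. With $\chi_x=\mathbb I\{|Y_x|\le1/N\}$, set
$$q_x(u)=P_N(u-Y_x)+\zeta\chi_xN\phi(Nu).$$
Then (a) holds and $\mathbb Eq_x=1/(2\pi)$.

Let $c_l$ be the Fourier coefficients of the indicator of $[-1/N,1/N]$, so that $c_l\ge c/N$ for $|l|\le N$. We have $N^2\mathbb E\chi_x\chi_y=g(\delta(x,y))$, where
$$g(r)=N^2\sum_lc_l^2e^{-l^2r^2/2}\ge c\min\{N,1/r\}=c\,\kappa_J(r).$$
Lemma 8 provides $w$ and $I\ge cV_J\ge c$. Put
$$S=I^{-1}\zeta N\sum_xw(x)\chi_x .$$
Then $\mathbb ES=0$, $|S|\le N/I$, $\mathbb ES^2=1/I$ and $\mathbb E[Sq_y(u)]=\phi(Nu)$ for all $y\in F$. With (3), this gives (b) and (c).

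Since $\epsilon|S|\le C$, the expectation in (d) is bounded in absolute value by
$$C\,\mathbb E\big[P_N(u-Y_x)P_N(v-Y_y)\big]\le C\sum_le^{-l^2\delta(x,y)^2/2}\le C/d(x,y).$$

*The case $\gamma>0$.* Let $\sigma$ have density $ps^{p-1}$ on $(0,1)$, and put $q_x(u)=P_N(u-Y_x)$. Again (a) holds and $\mathbb Eq_x=1/(2\pi)$. The function $g(r)=\mathbb Ee^{-\sigma^2r^2/2}$ is decreasing, and $g(r)\asymp(1+r)^{-p}$.

For $1\le k\le N$, let $w^{(k)}$ and $I_k$ be given by Lemma 8 for $r\mapsto g(kr)$. If $k\le2^j$, then $g(kr)\ge c2^{-j}\kappa_j(r)$, and so $I_k\ge c2^{-j}\mathcal E_j$. Summing over the blocks $2^{j-1}<k\le2^j$ gives
$$W:=\sum_{k=1}^NI_k\ge cV_J\ge c .$$
Put
$$S=\frac1W\sum_{k=1}^N\sum_{x\in F}w^{(k)}(x)\cos(kY_x).$$
For $k\ge1$ we have $\mathbb E[\cos(kY_x)e^{-\mathrm ilY_y}]=\frac12g(k\delta(x,y))\,\mathbb I\{|l|=k\}$. It follows that $\mathbb ES=0$, $\mathbb ES^2=1/(2W)$ and
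$$\mathbb E[Sq_y(u)]=\frac1{2\pi W}\sum_{k=1}^NI_ke^{-k/N}\cos(ku)=:\phi_N(u).$$
Together with $|S|\le N/W$ and (3), this gives (b) and (c).

For (d), fix $x\ne y$, $z\in F$, $u$ and $k\in\mathbb Z$, and consider
$$\Psi(v)=\mathbb E\big[e^{\mathrm ikY_z}P_N(u-Y_x)P_N(v-Y_y)\big].$$
Averaging over $U$ shows that the coefficient of $e^{\mathrm ilv}$ in $\Psi$ is bounded in modulus by $g(\Sigma)$, where
$$\Sigma^2=\operatorname{var}\big(k\Gamma_z-(k-l)\Gamma_x-l\Gamma_y\big).$$
At least one of the two halves of $Q(x,y)$ does not contain $z$. Keeping only the $\xi_Q$ with $Q$ inside that half gives $\Sigma^2\ge\min\{l^2,(l-k)^2\}\,\delta(x,y)^2/2$. So the coefficient is at most

$$C\,d(x,y)^{-p}\big[(1+|l|)^{-p}+(1+|l-k|)^{-p}\big].\tag{A.5}$$

Let $m=\lfloor\gamma\rfloor+1$. On an interval of length $r$, the function $e^{\mathrm ilv}$ is within $\Delta_l=\min\{1,|l|r\}^m$ of a polynomial of degree at most $m-1$. Since $0<\gamma<m$,
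$$\sum_l(1+|l|)^{-p}\Delta_l\le Cr^\gamma,\qquad\Delta_l\le2^m(\Delta_{l-k}+\Delta_k),\qquad\Delta_k\le(|k|r)^\gamma .$$
By (A.5), therefore, $\|\operatorname{Re}\Psi\|_\gamma\le Cd(x,y)^{-p}(1+|k|)^\gamma$. We apply this with $k=0$ and to each term of $S$. The norm in (d) is then at most $Cd(x,y)^{-p}(1+\epsilon N^{1+\gamma})$, and $\epsilon N^{1+\gamma}\le1$. □

**Proof of Theorem 1.** *Upper bound.* By H2 and the moment conditions, $|\int K_Jf-f(0)|\le C2^{-\beta J}$. If $\gamma>0$, Lemma 7 gives $\mathbb E(\sum_{j\le J}Z_j)^2\le CV_J$. If $\gamma=0$, take all the clocks equal to $w_J^*$. Then $\sum_{j\le J}Z_j=\int K_J(e(t))\,w_J^*(dt)$, and the same bound follows from
$$|\mathbb EK_J(e(s))K_J(e(t))|\le C\min\{2^J,1/d(s,t)\}.$$
In both cases the risk of $\hat f_{n,J}$ is at most $C(2^{-2\beta J}+V_J/n)$.

*Lower bound.* Let $J$ be the largest integer with $V_J/n\le2^{-2\beta J}$, and let $N=2^J$. Then

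$$r_n(T)\le2V_{J+1}/n\le6V_J/n.\tag{A.6}$$

We now turn the densities of Lemma 9 into a process with continuous trajectories. Let $\eta>0$, to be chosen in terms of $N$, and let $F\subset T$ be a finite Euclidean $\eta/2$-net of $T$. Take a continuous partition of unity $(\lambda_x)_{x\in F}$ on $T$ with $\lambda_x(t)=0$ for $|t-x|\ge\eta$. Put $\bar q_t=\sum_x\lambda_x(t)q_x$, and let $\Pi_t$ be its distribution function.

Let $G$ be a continuous stationary standard Gaussian process, independent of the variables in Lemma 9, with correlation
$$\rho(t)=\big(1-|t/(4\eta)|^{\min(2H,1)}\big)_+ .$$
It exists by Pólya's criterion and Kolmogorov's continuity theorem. With $\Phi$ and $\varphi$ the standard normal distribution function and density, define
$$e(t)=\Pi_t^{-1}\big(\Phi(G(t))\big),\qquad t\in T.$$
By (a), the trajectories are continuous. Given the variables of Lemma 9, $e(t)$ has density $\bar q_t$.

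By (b), we can fix $c_1\in(0,1]$ such that $c_1N^{-\beta}|S|\le1$. For $0\le\epsilon\le c_1N^{-\beta}$, let $\mathbb P_\epsilon$ be the probability with density $1+\epsilon S$. Under it, $G$ keeps its law and its independence. By (c), every $e(t)$ has the density
$$f_\epsilon=\frac1{2\pi}+\epsilon\phi_N\quad\text{on }[-\pi,\pi],$$
and $\|f_\epsilon\|_\beta\le C$. It remains to check H3.

If $|s-t|\ge4\eta$, then $G(s)$ and $G(t)$ are independent, so
$$f_{st}(u,v)=\sum_{x,y}\lambda_x(s)\lambda_y(t)\,\mathbb E[(1+\epsilon S)q_x(u)q_y(v)].$$
Only pairs with $|x-y|\ge|s-t|/2$ contribute. By (d), $\|f_{st}(u,\cdot)\|_\gamma\le Cd(s,t)^{-p}$.

If $0<|s-t|<4\eta$, put $\rho=\rho(t-s)$, $\tau=(1-\rho^2)^{1/2}$ and $\Lambda_t=\Phi^{-1}\circ\Pi_t$. Then $\tau\ge(1-\rho)^{1/2}\ge d(s,t)/(4\eta)^H$. The conditional density of $(e(s),e(t))$ is
$$\bar q_s(u)\,\Lambda_t'(v)\,\frac1\tau\,\varphi\Big(\frac{\Lambda_t(v)-\rho\Lambda_s(u)}{\tau}\Big).$$
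On $[-1,1]$, (a) gives $c/N\le\Pi_t\le1-c/N$. Hence each derivative of $\Lambda_t$ is bounded there in terms of $N$ alone. The $k$th derivative in $v$ of the last display is thus at most $C_{N,k}\tau^{-1-k}$, and the same holds for its expectation. By (3),
$$\|f_{st}(u,\cdot)\|_\gamma\le C_N\tau^{-p}\le C_N(4\eta)^{Hp}d(s,t)^{-p},$$
where $C_N$ does not depend on $F$ or $\eta$. Choose $\eta$ so that $C_N(4\eta)^{Hp}\le1$. Then the law of $e$ under $\mathbb P_\epsilon$ belongs to $\mathcal P_\gamma$ for all $M\ge M_0(H,\gamma,\beta)$.

Finally take $\epsilon=c_1(V_J/n)^{1/2}\le c_1N^{-\beta}$. By (b),
$$\chi^2\big(\mathbb P_\epsilon^{\otimes n},\mathbb P_0^{\otimes n}\big)=(1+\epsilon^2\mathbb ES^2)^n-1\le C,$$
and the divergence between the laws of the observations is no larger. By (c), $f_\epsilon(0)-f_0(0)\ge c\epsilon$.

If the $\chi^2$ divergence between two laws is at most $C$, every test between them has maximal error probability at least $e^{-C}/4$ [19, Theorem 2.2]. Therefore $R_n(T)\ge c\epsilon^2$, and (A.6) concludes the proof. □

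**Proof of Theorem 2.** For every $J$,
$$\min\{n2^{-2\beta J},V_J\}\le n\,r_n(T)\le\sup_{J'}V_{J'} .$$
So, for any $\gamma\ge0$, Theorem 1 gives

$$R_n(T)=O(1/n)\iff\sup_JV_J<\infty.\tag{A.7}$$

Let $\gamma=0$. Clearly (ii) implies $\sup_J\mathcal E_J<\infty$. Conversely, a weak limit point $w$ of $(w_J^*)$ satisfies $\iint\kappa_j(d)\,dw\,dw\le\sup_J\mathcal E_J$ for every $j$. If the supremum is finite, monotone convergence gives (ii). Thus (i) and (ii) are equivalent.

The remaining equivalence is the classical argument of [2,11]. Let $\lambda$ be the restriction of $\lambda_w(\cdot,e)$ to $[-1,1]$, and put $D_r=(2r)^{-1}(\lambda\otimes\lambda)\{|u-v|\le r\}$.

Under (ii), H3 gives $\sup_r\mathbb ED_r<\infty$. Also $\|\lambda*r^{-1}\mathbb I_{[0,r]}\|_{L^2}^2\le2D_r$. Fatou's lemma and weak compactness in $L^2$ then give (iii).

Under (iii), $D_r\le\int_{-1}^1 l^2$. For the process $G_H$ we have $\int_{-1}^1f_{st}(u,u)\,du\ge c/d(s,t)$. By Fatou's lemma,
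$$c\iint d(s,t)^{-1}\,w(ds)w(dt)\le\liminf_{r\to0}\mathbb ED_r<\infty .\qquad\square$$

**Proof of Theorem 3.** The equivalence is (A.7). Take the clocks of Lemma 7. The partial sums of $\sum_jZ_j$ are Cauchy in $L^2$, and $\mathbb EZ=\lim_J\int K_Jf=f(0)$. Moreover,
$$n\,\mathbb E\Big(\hat f_{n,J_n}-\frac1n\sum_{i=1}^nZ(e_i)\Big)^2\le Cn2^{-2\beta J_n}+C\sum_{j>J_n}\mathcal E_j\to0 .$$
The central limit theorem for the $Z(e_i)$ finishes the proof. □

**Proof of Theorem 4.** Let $D$ be the maximum of $|(\hat{\mathbb E}-\mathbb E)\,\psi_i(e(s))\psi_j(e(t))|$ over $i,j\le\bar J$ and $s,t\in F_n$. These products are bounded by $C4^{\bar J}$ and have second moments at most $C8^{\bar J}$. The logarithm of their number is $O(\log^2n)$, and $2^{\bar J}\le2n^{1/(2\beta)}$. Bernstein's inequality and a union bound give
$$\mathbb ED\le C\big(n^{3/(4\beta)-1/2}\log n+n^{1/\beta-1}\log^2n\big).$$
Since $\beta>3/2$, it follows that $(\bar J+1)^2\,\mathbb ED\le C$.

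Let $\mathcal R(J,w)$ be the criterion (5) with $\mathbb E$ in place of $\hat{\mathbb E}$. The two criteria differ by at most $(\bar J+1)^2D/n$, uniformly in $J$ and the clocks. Given the first half of the sample, the risk is at most $C$ times the value of $\mathcal R$ at the selected point. Hence
$$\mathbb E\big(\hat f_n^*-f(0)\big)^2\le C\min_{J,w}\mathcal R(J,w)+C/n .$$

For $n\ge n_0(H)$, every point of $T$ is within $d$-distance $2^{-\bar J}$ of $F_n$. As in (A.1), for $j\le\bar J$ the energies (4) of $F_n$ are then at most $3^p$ times those of $T$. The proof of the upper bound in Theorem 1, applied on $F_n$, gives
$$\min_{J,w}\mathcal R(J,w)\le C\min_{J\le\bar J}\{2^{-2\beta J}+V_J/n\}\le2C\,r_n(T).$$
The last step uses $2^{-2\beta\bar J}\le V_{\bar J}/n$ and the monotonicity of $V_J$. For $n<n_0$ the risk is bounded by a constant. Since $r_n(T)\ge1/n$, the theorem follows. □

**Proof of Theorem 5.** Suppose $Hp\ne1$. For $0<r\le1$ let $L=\lceil r^{-\theta}\rceil$. We show that the least energy on $T_a$ for the kernel $\min\{1,(r/|s-t|)^{Hp}\}$ is of order $1/L$.

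The points $k^{-a}$, $L\le k<2L$, have spacings at least $cL^{-1-a}$. The uniform clock on them has energy at most
$$\frac1L\Big(1+C(rL^{1+a})^{Hp}\sum_{k\le L}k^{-Hp}\Big)\le\frac CL .$$
Here we used that $r^\alpha L^{1+a\alpha}\asymp1$.

Conversely, any clock gives mass at least $1/2$ either to $\{k^{-a}:k\le L\}$ or to $[0,L^{-a}]$. In the first case the diagonal contributes at least $1/(4L)$. Consider the second case. If $Hp<1$, the kernel is at least $\min\{1,(rL^a)^\alpha\}\ge c/L$ on $[0,L^{-a}]^2$. If $Hp>1$, the set $[0,L^{-a}]$ splits into at most $CL$ intervals of length at most $r$, and the Cauchy–Schwarz inequality gives energy at least $c/L$.

Taking $r=2^{-j/H}$ gives $\mathcal E_j\asymp2^{j(1-\theta/H)}$. The exponent $1-\theta/H$ has the sign of $a-a_*$, and $a\le a_*$ is possible only if $\gamma>0$. In the three cases $V_J$ is therefore of order $1$, $J+1$ and $2^{J(1-\theta/H)}$, and Theorem 1 gives the rates.

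Finally, $\mathcal E_j$ is nonincreasing in $\gamma$. If $Hp=1$ and $a<a_*$, comparison with a slightly smaller $\gamma$ shows that $\sum_j\mathcal E_j<\infty$. □

**Proof of Theorem 6.** We first show that

$$\mathbb P\Big(\min_{t\in T_a}|e(t)|\le h\Big)\le Ch^\omega,\qquad0<h\le1.\tag{A.8}$$

Write $e(t)=\exp(-t^{2H})e(0)+X(t)$. The process $X$ is independent of $e(0)$, vanishes at $0$, and satisfies $\mathbb E(X(t)-X(s))^2\le2|t-s|^{2H}$. Dudley's entropy bound gives $\mathbb E\sup_{[0,\eta]}|X|\le C\eta^H$. Conditioning on $X$, we obtain
$$\mathbb P\Big(\min_{[0,\eta]}|e|\le h\Big)\le\mathbb P\Big(|e(0)|\le3\big(h+\sup_{[0,\eta]}|X|\big)\Big)\le C(h+\eta^H).$$
We take $\eta=L^{-a}$ and treat the first $L$ points by a union bound. The probability in (A.8) is then at most $C(Lh+L^{-aH})$. The choice $L=\lceil h^{-1/(1+aH)}\rceil$ proves (A.8).

Replacing $b_n$ by $\min\{b_n,\sqrt n\}$, we may assume that $b_n\le\sqrt n$. Let $w$ be the clock used at stage $n$, and put
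$$h=\frac{k_n}{2nf(0)},\qquad S_n(r)=\sum_{i=1}^n\lambda_w([-r,r],e_i).$$
By hypothesis there is $\epsilon_n=o(1/b_n)$ such that $h_-<\hat h_n<h_+$ with probability tending to one, where $h_\pm=h(1\pm\epsilon_n)$. On that event
$$|S_n(h)-k_n|\le S_n(h_+)-S_n(h_-).$$
The right-hand side has mean at most $2\epsilon_nk_n$. Hence, with $\xi_{ni}=b_n\lambda_w([-h,h],e_i)/k_n$,
$$\sum_{i=1}^n\xi_{ni}-b_n\to0\quad\text{in probability.}$$

The $\xi_{ni}$ are nonnegative and i.i.d. in each row, and $\mathbb E\xi_{n1}\le b_n/n\to0$. For such an infinitesimal array, the degenerate convergence criterion [13, §27] states that the last display implies

$$n\,\mathbb E\xi_n'-b_n\to0,\qquad n\operatorname{var}\xi_n'\to0,\qquad\text{where }\xi'_n=\xi_{n1}\mathbb I\{\xi_{n1}<1\}.\tag{A.9}$$

Now
$$n\,\mathbb E\xi_n'\le n\,\mathbb E\xi_{n1}=\frac{b_n}{h}\int_0^h\exp(-u^2/2)\,du\le b_n\big(1-c\min\{h^2,1\}\big).$$
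So the first relation in (A.9) gives $b_nh^2\to0$. By the Cauchy–Schwarz inequality and (A.8), for large $n$,
$$n\operatorname{var}\xi_n'\ge n(\mathbb E\xi_n')^2\Big(\frac1{\mathbb P(\xi_{n1}>0)}-1\Big)\ge\frac{c\,b_n^2}{nh^\omega}\ge\frac{c\,b_n^{2+\omega/2}}{n}.$$
The left-hand side tends to zero, so $b_n=o(n^{2/(4+\omega)})$. □

## References

[1] C. Amorino, A. Gloter, Malliavin calculus for the optimal estimation of the invariant density of discretely observed diffusions in intermediate regime, arXiv:2208.03253.

[2] S.M. Berman, Local times and sample function properties of stationary Gaussian processes, Trans. Amer. Math. Soc. 137 (1969) 277–299.

[3] D. Blanke, D. Bosq, Accurate rates of density estimators for continuous-time processes, Statist. Probab. Lett. 33 (1997) 185–191.

[4] D. Blanke, D. Bosq, A family of minimax rates for density estimators in continuous time, Stoch. Anal. Appl. 18 (2000) 871–900.

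[5] D. Blanke, B. Pumo, Optimal sampling for density estimation in continuous time, J. Time Ser. Anal. 24 (2003) 1–23.

[6] D. Bosq, Parametric rates of nonparametric estimators and predictors for continuous time processes, Ann. Statist. 25 (1997) 982–1000.

[7] D. Bosq, Yu. Davydov, Local time and density estimation in continuous time, Math. Methods Statist. 8 (1999) 22–45.

[8] J.V. Castellana, M.R. Leadbetter, On smoothed probability density estimation for stationary processes, Stochastic Process. Appl. 21 (1986) 179–193.

[9] K.J. Falconer, A capacity approach to box and packing dimensions of projections of sets and exceptional directions, arXiv:1901.11014.

[10] K.J. Falconer, J.D. Howroyd, Packing dimensions of projections and dimension profiles, Math. Proc. Cambridge Philos. Soc. 121 (1997) 269–286.

[11] D. Geman, J. Horowitz, Occupation densities, Ann. Probab. 8 (1980) 1–67.

[12] M.B. Giles, Multilevel Monte Carlo path simulation, Oper. Res. 56 (2008) 607–617.

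[13] B.V. Gnedenko, A.N. Kolmogorov, Limit Distributions for Sums of Independent Random Variables, Addison-Wesley, 1954.

[14] A. Käenmäki, T. Rajala, V. Suomala, Existence of doubling measures via generalised nested cubes, arXiv:1011.0683.

[15] B. Labrador, Strong pointwise consistency of the $k_T$-occupation time density estimator, Statist. Probab. Lett. 78 (2008) 1128–1137.

[16] P. Llop, L. Forzani, R. Fraiman, On local times, density estimation and supervised classification from functional data, J. Multivariate Anal. 102 (2011) 73–86.

[17] R. Pemantle, Y. Peres, Galton–Watson trees with the same mean have the same polar sets, Ann. Probab. 23 (1995) 1102–1124.

[18] H. Peng, A. Schick, Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown marginals: the least-squares approach, J. Multivariate Anal. 95 (2005) 385–409.

[19] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

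[20] A.L. Vol'berg, S.V. Konyagin, On measures with the doubling condition, Izv. Akad. Nauk SSSR Ser. Mat. 51 (1987) 666–675.
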